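# Kernel Quantile Estimation via Reduction: The Optimal Number of Gaussian Process Regressions

Claude

*Autonomous unpublished manuscript*

Abstract—**One Gaussian process (GP) regression gives conditional quantiles when the noise is Gaussian. We ask how many GP regressions are needed when nothing is assumed about the noise. Let $\lambda$ be the regularization parameter, $\epsilon$ the permitted regret and $\kappa=1/(\lambda\epsilon)$. We show that $\tilde O(\kappa^{1/5})$ heteroscedastic GP regressions solve kernel quantile regression, for every kernel bounded by one, every sample size and every quantile level. The best earlier bound of this kind, from ball acceleration, is $\tilde O(\kappa^{1/3})$. The exponent $1/5$ is optimal for deterministic reductions that use predictive means. It is also optimal for reductions that treat indistinguishable points alike, even if they use predictive variances. The upper bound extends to all convex Lipschitz losses, and it lowers the number of Newton-type systems for high-accuracy logistic regression from $\tilde O(\lambda^{-1/3})$ to $\tilde O(\lambda^{-1/4})$.**

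Keywords—**Quantile Regression; Gaussian Processes; Reductions; Oracle Complexity**

## I. Introduction

A reduction solves a hard learning problem by calling a solver for an easier one. Quadrianto et al. [1] reduce conditional quantile estimation [2] to GP regression. They fit a predictive distribution, possibly with input-dependent noise, and read its quantiles off. Their regret bound assumes that the true conditional distribution is Gaussian, and their experiment with chi-squared noise shows that the assumption matters. Kernel quantile regression [3] needs no such assumption, but it gives up the GP solver for a nonsmooth optimization problem.

The two approaches can be joined by calling the GP solver repeatedly, with new labels and noise levels each time. Reweighted least squares, Newton methods and interior point methods all do this. The price of dropping the Gaussian assumption is then the number of calls.

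In this paper we determine that price. Throughout, $\kappa=1/(\lambda\epsilon)$ and $\tilde O$ hides logarithmic factors. On $n$ independent observations, the worst-case statistical precision corresponds to $\kappa=n$ (Section VI). At that precision, gradient and interior point methods guarantee about $n^{1/2}$ iterations and ball acceleration [4] guarantees about $n^{1/3}$. We need about $n^{1/5}$.

*Our contributions:*

- A deterministic reduction with $\tilde O(\kappa^{1/5})$ calls, uniformly in the sample size, the dimension and the quantile level (Theorem 6).
- The same bound for every convex Lipschitz loss, including that of the support vector machine, and a bound of $\tilde O(\lambda^{-1/4})$ for logistic regression at high accuracy (Corollaries 8 and 9).
- Matching lower bounds for two broad classes of reductions (Theorem 10).
- A proof that input-dependent noise is necessary: with constant noise, symmetric reductions need $\Omega(\kappa^{1/3})$ calls (Theorem 10).

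## II. Related Work

Langford et al. [5] reduce quantile estimation to a family of classification problems. That work and [1] bound the quantile regret by the regret of the base learner. We instead count the calls needed to match the best function in a given kernel space.

Many bounds on the number of weighted least squares problems depend on the size of the data. Interior point methods [6] use $\tilde O(\sqrt n)$ of them, and Lee and Sidford [7] replace $n$ by the rank with the help of leverage scores. Building on [8], Ene and Vladu [9] solve $\ell_1$ regression to relative error $\epsilon$ with $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ of them.

Dimension-free bounds are easiest to compare on the unit ball, where $\kappa\approx\epsilon^{-2}$. Nesterov's smoothing [10] gives $\epsilon^{-1}$ iterations, and the higher-order method of Bullins and Peng [11] gives $\epsilon^{-4/5}$. For related matrix games accessed by matrix-vector products, the deterministic complexity is $\epsilon^{-2/3}$ up to logarithms [12], [13].

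The closest work is that of Carmon et al. [4]. They accelerate Newton's method on balls where the Hessian is stable. Applied to a smoothed pinball loss with restarts, this gives $\tilde O(\kappa^{1/3})$ linear systems, or $\epsilon^{-2/3}$ on the unit ball. They prove that their rate is optimal for a ball optimization oracle. Our rate is $\epsilon^{-2/5}$. There is no conflict, because we keep a dual variable for each observation, which a ball oracle does not expose.

Several ingredients are borrowed. Accelerated proximal steps in the dual are due to Rockafellar [14] and Güler [15]. Our inner solver uses Hessian stability [4], [16] and a regularization path as in [17]. Nested acceleration has also improved second-order rates for smooth saddle problems [18]. The lower bounds use chain constructions and resisting oracles [19], together with vertex rounding [20]. The new step in the upper bound is a dual metric in which the optimum stays at bounded distance while every proximal problem has a stable Hessian on a much wider ball than direct smoothing allows.

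## III. Quantile Estimation as a Reduction Problem

Let $(x_i,y_i)$, $i\le n$, be data with positive weights $\pi_i$ that sum to one, and write $\mathbf E[g]=\sum_i\pi_ig_i$. Let $k$ be a kernel with $k(x,x)\le1$ and norm $\|\cdot\|$, so that $|f(x)|\le\|f\|$. For $\tau\in(0,1)$ the pinball loss is $\mathcal L_\tau(r)=\tau r+(-r)_+$. The objective of [3], without intercept, is

$$J(f)=\mathbf E[\mathcal L_\tau(y-f(x))]+\tfrac\lambda2\|f\|^2 .$$

Its minimum is $J^*$, and $J(f)-J^*$ is the *regret* of $f$. For $\alpha\in\mathbb R^n$ put $f_\alpha=\lambda^{-1}\mathbf E[\alpha k_x]$, where $k_x=k(x,\cdot)$.

*Definition 1 (Call):* A call specifies precisions $w_i>0$ and labels $z_i\in\mathbb R$. It returns the values at $x_1,\dots,x_n$ of

$$m=\operatorname*{argmin}_f\ \tfrac12\mathbf E[w(z-f(x))^2]+\tfrac\lambda2\|f\|^2 .$$

This is the GP predictive mean with covariance $k$ and noise variances $\lambda/(\pi_iw_i)$. It is characterized by $m=f_\alpha$ with $\alpha=w(z-m(x))$.

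We say that a linear combination of answers is *known*. Its coefficients, its values at the data and its norm can be computed without further calls.

*Definition 2 (Reduction):* A reduction is given $y,\pi,\tau,\lambda$ and accesses the kernel only through calls. It outputs $\hat\alpha\in\mathbb R^n$, and its estimate is $f_{\hat\alpha}$. The *record* of a point consists of its label, its weight and all values returned at that point so far. A reduction is *symmetric* if points with equal records always receive equal $(w_i,z_i)$ and equal $\hat\alpha_i$.

Symmetry permits any dependence on the whole table of records. The usual reweighting, Newton and interior point iterations are symmetric. Arithmetic and inversion of explicit monotone scalar functions are taken to be exact.

*Duality:* Let $\mathcal A=[\tau-1,\tau]^n$ and $D(\alpha)=\mathbf E[y\alpha]-\frac\lambda2\|f_\alpha\|^2$. Gradients in $\alpha$ refer to the inner product $\mathbf E[uv]$, so $\nabla D(\alpha)=y-f_\alpha(x)$. By convex duality, $\max_{\mathcal A}D=J^*$. Let $\alpha^*$ be a maximizer and put $\Delta(\alpha)=J^*-D(\alpha)$. For $\alpha\in\mathcal A$ we have $\|f_\alpha\|\le1/\lambda$ and

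$$J(f_\alpha)-J^*\le J(f_\alpha)-D(\alpha)=\max_{u\in\mathcal A}\mathbf E[\nabla D(\alpha)(u-\alpha)].\tag{1}$$

## IV. Smooth Losses

We first show that a smooth loss costs a number of calls proportional to the distance from the starting point to the solution.

*Lemma 3:* Let $\ell_i:\mathbb R\to\mathbb R$ satisfy $|\ell_i'|\le1$, $0<\ell_i''\le1/\nu$ and $|\ell_i'''|\le M\ell_i''$. Let $f^\sharp$ minimize

$$P(f)=\mathbf E[\ell(y-f(x))]+\tfrac\lambda2\|f\|^2 .$$

Given a known $f_0$ with $\|f_0\|\le2/\lambda$, one can find a known $f$ with $\|\nabla P(f)\|\le\lambda\delta$ using

$$O\Big((1+M\|f_0-f^\sharp\|)\,\log^2\big(2+\tfrac1{\lambda\nu}+\tfrac M\lambda+\tfrac1{M\delta}\big)\Big)$$

calls.

*Proof:* Put $R=\|f_0-f^\sharp\|$. For $\beta\ge0$ let $f^\beta$ minimize $P_\beta=P+\frac\beta2\|\cdot-f_0\|^2$. We have $\|\nabla P(f_0)\|\le3$ and $\nabla P_{\beta'}(f^\beta)=(\beta'-\beta)(f^\beta-f_0)$. Comparison with $f^\sharp$ and strong convexity give, for $0\le\beta'<\beta$,

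$$\|f^\beta-f_0\|\le\min\{R,3/\beta\},\qquad \|f^\beta-f^{\beta'}\|\le\frac{\beta-\beta'}{\lambda+\beta'}\|f^\beta-f_0\|.\tag{2}$$

Suppose that a known $g$ satisfies $\|g-f^\beta\|\le1/M$. Keep each $\ell_i$ on the interval of radius $1/M$ around $y_i-g(x_i)$, and continue it outside with constant second derivative. The modified objective $\tilde P_\beta$ still has minimizer $f^\beta$. Its Hessian lies everywhere between $e^{-1}H$ and $eH$, where $H=\nabla^2P_\beta(g)$. Thus the map

$$f\mapsto f-e^{-1}H^{-1}\nabla\tilde P_\beta(f)$$

contracts the $H$-norm by the factor $1-e^{-2}$. The condition number of $H$ is at most $1+1/(\lambda\nu)$.

Each application of this map is one call. For known $f$ the gradient has the form $\mathbf E[bk_x]$ with computable $b$. The call with $w_i=\lambda\ell_i''/(\lambda+\beta)$ and $z_i=b_i/\ell_i''$, where the derivatives are evaluated at $y_i-g(x_i)$, returns $H^{-1}\mathbf E[bk_x]$.

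Start from $\beta=3M$ and $g=f_0$. Iterate the map until $\|g-f^\beta\|\le1/(2M)$ is guaranteed, and put $r=\|g-f_0\|+1/(2M)$. Then $\|f^\beta-f_0\|\le r\le R+1/M$. Decrease $\beta$ so that $\lambda+\beta$ is divided by $1+1/(2Mr)$, or to zero if that comes first. By (2), $g$ is within $1/M$ of the new minimizer, so we can repeat.

We reach $\beta=0$ after $O((1+MR)\log(2+M/\lambda))$ decreases. There we iterate until $(1+1/(\lambda\nu))\|f-f^\sharp\|\le\delta$ is guaranteed. ■

Smoothing the pinball loss directly requires $M\approx1/\epsilon$. The next section only uses losses with $M=\tilde O(\kappa^{-2/5}/\epsilon)$.

## V. Heteroscedastic Reduction

Assume $\kappa\ge1$ and set

$$\Lambda=\log\Big(3\kappa+\frac{\mathbf E|y|}\epsilon\Big),\quad N=1+\lceil\kappa^{1/5}\rceil,\quad p=\lceil2\log_2N\rceil,\quad\gamma=\tfrac1{40},$$

$$\mu_0=\mathbf E|y|+\frac1\lambda,\qquad\delta=\frac{\epsilon^2}{12000N^3\mu_0}.$$

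The reduction works in *phases* with $\mu=\mu_0(3/4)^j$, $j=0,1,\dots$. The last phase is the first one with $\mu\le\epsilon/20$. There are $O(\Lambda)$ phases, and in each of them

$$\mu\ge\epsilon/27,\qquad\delta\le\mu^2/(16N^3\mu_0).\tag{3}$$

*Phase Objective:* Each coordinate of $\alpha\in\mathcal A$ has two slacks in $[0,1]$, namely $s_i^+(\alpha)=\tau-\alpha_i$ and $s_i^-(\alpha)=\alpha_i+1-\tau$. Write $\bar{\mathbf E}[g]=\mathbf E[g^++g^-]$, so that $\bar{\mathbf E}[1]=2$.

A phase starts from an interior point $\alpha^\circ$ with slacks $\sigma=s(\alpha^\circ)$. The first phase starts from the centre of $\mathcal A$. With $s=s(\alpha)$, define

$$G(\alpha)=\mu\,\bar{\mathbf E}\Big[-\log s+\frac1p\Big(\frac{\sigma}{4s}\Big)^p+\frac{\gamma s^2}{2\sigma}\Big],\qquad F=G-D.$$

The first term will keep the optimum near the iterate. The second makes the Hessians below stable. The third makes $F$ strongly convex with modulus $\mu\gamma$ in the norm

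$$\|u\|_\sigma^2=\mathbf E[Wu^2],\qquad W=1/\sigma^++1/\sigma^- .$$

Let $\alpha^\sharp$ minimize $F$. We call $F(\alpha)-F(\alpha^\sharp)$ the *excess* of $\alpha$.

*Proximal Step:* Put $\nu=\mu\gamma N^2$. For a centre $c\in\mathbb R^n$ write

$$G(\alpha)+\tfrac\nu2\|\alpha-c\|_\sigma^2=\sum_i\pi_i\varphi_i(\alpha_i),$$

and let $\ell_i$ be the convex conjugate of $\varphi_i$.

*Lemma 4 (Stability):* The losses $\ell_i$ satisfy the hypotheses of Lemma 3 with $M=8(p+2)/\nu$, whatever the values of $\sigma$ and $c$.

*Proof:* Drop the index $i$. The map $\varphi'$ is an increasing bijection from $(\tau-1,\tau)$ onto $\mathbb R$, with inverse $\ell'$. Hence $|\ell'|\le1$, $\ell''=1/\varphi''\le1/\nu$ and $|\ell'''|/\ell''=|\varphi'''|/(\varphi'')^2$.

For either slack put $q=\sigma/(4s)$. Its first two terms in $G$ contribute $b=\mu(1+(p+1)q^p)/s^2$ to $\varphi''$, and at most $(p+2)b/s$ to $|\varphi'''|$. Since $\varphi''\ge b+\nu/\sigma$ and $s\le1$,

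$$s\varphi''\ge\mu q^p+\frac{\nu}{4q}\ge\frac\nu8 .$$

Here the second term suffices if $q\le2$. If $q>2$, the first is at least $\mu N^2\ge\nu$. Summing over both slacks gives

$$|\varphi'''|\le(p+2)\frac{8\varphi''}{\nu}(b^++b^-)\le M(\varphi'')^2.\quad■$$

A *step* with centre $c$ applies Lemma 3 to these losses. It obtains a known $f$ and sets $\alpha=\ell'(y-f(x))$, an interior point of $\mathcal A$. Since $\nabla P(f)=\lambda(f-f_\alpha)$, we have $\|f-f_\alpha\|\le\delta$ and $\|f-f^\sharp\|\le\delta$. Since $\varphi'(\alpha)=y-f(x)$, we also have

$$\big|\nabla F(\alpha)+\nu W(\alpha-c)\big|=|f_\alpha(x)-f(x)|\le\delta\quad\text{in every coordinate.}\tag{4}$$

The calls in a step use noise variances proportional to $\varphi_i''/\pi_i\ge\nu W_i/\pi_i$. Points with a small slack, which appear to lie clearly on one side of the quantile curve, are therefore treated as noisy.

*Run:* Put $\theta=1/N$. A *run* starts from a pair $(\alpha_0,f_0)$, sets $\alpha_{-1}=\alpha_0$, and makes steps $j=0,\dots,8N-1$. Step $j$ has centre

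$$c_j=\alpha_j+(1-\theta)(\alpha_j-\alpha_{j-1}),$$

starts Lemma 3 from $f_j$, and produces $(\alpha_{j+1},f_{j+1})$. The run returns the average of these $8N$ pairs.

The very first step of the reduction starts from $f_0=0$. Every later pair satisfies $\|f-f_\alpha\|\le\delta\le1/\lambda$, and hence $\|f\|\le2/\lambda$.

*Proposition 5:* A run that starts with excess $e_0\le43\mu$ ends with excess at most $e_0/4+N\delta$. It uses $O(N\Lambda^3)$ calls.

*Proof:* Let $e_j$ be the excess of $\alpha_j$. As $G$ is convex and $D$ is quadratic, (4) gives, for every interior $u$,

$$F(u)\ge F(\alpha_{j+1})+\nu\langle c_j-\alpha_{j+1},u-\alpha_{j+1}\rangle_\sigma+\tfrac\lambda2\|f_u-f_{\alpha_{j+1}}\|^2-\delta.\tag{5}$$

Put $v_j=\alpha_{j-1}+(\alpha_j-\alpha_{j-1})/\theta$ and $\bar u=(1-\theta)\alpha_j+\theta\alpha^\sharp$. Then $\bar u-c_j=\theta(\alpha^\sharp-v_j)$ and $\bar u-\alpha_{j+1}=\theta(\alpha^\sharp-v_{j+1})$. Write

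$$V_j=\tfrac{\mu\gamma}2\|\alpha^\sharp-v_j\|_\sigma^2,\qquad d_j=\|f_{\alpha_{j+1}}-f_{\alpha_j}\| .$$

Since $\nu\theta^2=\mu\gamma$, expanding squares gives $\nu\langle c_j-\alpha_{j+1},\bar u-\alpha_{j+1}\rangle_\sigma\ge V_{j+1}-V_j$. Combine (5) at $u=\alpha_j$ and at $u=\alpha^\sharp$ with weights $1-\theta\ge\frac12$ and $\theta$. This gives

$$e_{j+1}+V_{j+1}+\tfrac\lambda4d_j^2\le(1-\theta)e_j+V_j+\delta .$$

Strong convexity gives $V_0\le e_0$. Summing over the run,

$$\theta\sum_{j=1}^{8N}e_j+\frac\lambda4\sum_{j=0}^{8N-1}d_j^2\le2e_0+8N\delta.\tag{6}$$

The first claim follows by convexity.

The second sum in (6) controls the cost. By Cauchy–Schwarz, $\sum_jd_j=O(\sqrt{N\mu/\lambda})$. Step $j$ starts within distance $d_j+3\delta$ of its minimizer, and $M\delta=O(p)$. The only exception is the very first step, where the distance is at most $1/\lambda\le\mu_0$ and $M\mu_0=O(p)$. The logarithm in Lemma 3 is $O(\Lambda)$. So the number of calls is $O(\Lambda^2)$ times

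$$pN+\frac{p}{\mu N^2}\sqrt{\frac{N\mu}\lambda}=pN\Big(1+\frac1{\sqrt{\lambda\mu N^5}}\Big)=O(pN).$$

The last equality uses $\mu\ge\epsilon/27$ and $N^5\ge\kappa$. ■

*Phase:* A phase makes $\lceil\log_4(100\mu/\delta)\rceil$ consecutive runs. It then makes one more step, centred at the point reached. The resulting pair starts the next phase. The reduction outputs the last $\alpha$.

## VI. Regret Bound

*Theorem 6:* For every weighted sample, every kernel with $k(x,x)\le1$, every $\tau\in(0,1)$ and all $\lambda,\epsilon>0$ with $\lambda\epsilon\le1$, the reduction of Section V has regret at most $\epsilon$. It makes

$$O\big((\lambda\epsilon)^{-1/5}\Lambda^5\big)$$

calls. It is deterministic and symmetric, and it uses only predictive means.

Up to logarithms, the regret after $T$ calls is therefore $1/(\lambda T^5)$. Taking $\lambda=\epsilon/B^2$ shows that $\tilde O((B/\epsilon)^{2/5})$ calls suffice to come within $O(\epsilon)$ of the best pinball loss among functions of norm at most $B$.

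For $n$ independent observations, Sridharan et al. [21] show that, with probability $1-\eta$, the population regret of every $f$ is at most twice its empirical regret plus $O(\log(2/\eta)/(\lambda n))$. The choice $\epsilon=1/(\lambda n)$ thus attains their statistical guarantee with $\tilde O(n^{1/5})$ calls. Estimates at several levels can be made non-crossing by sorting them pointwise, as in [22]. By the rearrangement inequality, sorting does not increase their total pinball loss.

The theorem rests on an invariant, which says that all good dual points are close to the current one in the metric of the phase.

*Lemma 7:* At the start of each phase,

$$\Delta(\alpha^\circ)\le24\mu,\qquad\bar{\mathbf E}[s(u)/\sigma]\le20+\Delta(u)/\mu\quad\text{for all }u\in\mathcal A.\tag{7}$$

Every run of the phase starts with excess at most $43\mu$. The output $\alpha$ of the phase satisfies $J(f_\alpha)-J^*\le20\mu$.

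*Proof:* At the centre of $\mathcal A$ all slacks are $1/2$, and $\Delta\le\frac32\mathbf E|y|+1/(8\lambda)\le2\mu_0$. So (7) holds in the first phase. Assume that it holds in the current one.

*Initial excess.* For interior $u$, the inequality $\log t\le t-1$ and (7) give

$$G(\alpha^\circ)-G(u)\le\mu\bar{\mathbf E}[\log(s(u)/\sigma)]+\mu\le19\mu+\Delta(u).$$

Hence $F(\alpha^\circ)-F(u)\le19\mu+\Delta(\alpha^\circ)\le43\mu$. By Proposition 5 this bound persists from run to run, and the runs end at a point $c$ with excess at most $2N\delta$.

*Approximate stationarity.* Let $\alpha$ be the result of the extra step. Inequality (5) with $u=c$ gives $\nu\|\alpha-c\|_\sigma^2\le3N\delta$. Applying (7) to the centre of $\mathcal A$ gives $\mathbf E[W]\le44\mu_0/\mu$. By (3),

$$\nu^2\|\alpha-c\|_\sigma^2\,\mathbf E[W]\le4N^3\mu_0\delta\le\mu^2/4 .$$

Now (4) and Cauchy–Schwarz show that $\mathbf E[\nabla F(\alpha)(u-\alpha)]\ge-\mu$ for every $u\in\mathcal A$.

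Write $s=s(\alpha)$, $s'=s(u)$, $q=\sigma/(4s)$ and $h=1+q^p$. Differentiating $G$ and using $s(s'-s)\le\min\{s,s'\}$, we obtain

$$\Delta(\alpha)-\Delta(u)\le\mathbf E[\nabla D(\alpha)(u-\alpha)]\le\mu+\mu\bar{\mathbf E}\Big[h\Big(1-\frac{s'}s\Big)+\gamma\frac{\min\{s,s'\}}\sigma\Big].\tag{8}$$

The first inequality is the concavity of $D$. We use (8) three times.

*Progress.* Take $u=(\alpha^\circ+\alpha^*)/2$. Then $\Delta(u)\le12\mu$, $\bar{\mathbf E}[s'/\sigma]\le11$ and $s'\ge\sigma/2$. Since $(1+q^p)(1-q)\le1$ for all $q\ge0$,

$$h(1-s'/s)\le h(1-2q)\le2-h .$$

Thus (8) yields

$$\Delta(\alpha)/\mu+\bar{\mathbf E}[h]\le12+1+4+\tfrac{11}{40}\le18.\tag{9}$$

In particular $\Delta(\alpha)\le24\cdot\frac34\mu$, which is the first part of (7) for the next phase.

*Distance.* For arbitrary $u\in\mathcal A$, combine (7), (8), (9) and $h\ge1$ to get

$$\bar{\mathbf E}[s'/s]\le19+\frac{\Delta(u)}\mu+\frac1{40}\Big(20+\frac{\Delta(u)}\mu\Big)\le20+\frac{\Delta(u)}{3\mu/4}.$$

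This is the second part of (7) for the next phase.

*Regret.* By (7) and (9), $\bar{\mathbf E}[s/\sigma]\le38$. The right side of (8) is therefore at most $\mu(1+18+38/40)\le20\mu$ for every $u$. Now apply (1). ■

*Proof:* [Theorem 6] The last phase has $\mu\le\epsilon/20$, so Lemma 7 gives the regret bound. There are $O(\Lambda)$ phases with $O(\Lambda)$ runs each, and the extra step of a phase is the first step of a further run. Proposition 5 gives the number of calls. Every quantity attached to a point is computed from its record and from global scalars, so the reduction is symmetric. ■

*Corollary 8 (Lipschitz Losses):* Replace the pinball terms in $J$ by arbitrary given convex 1-Lipschitz functions of $f(x_i)$. Then $O(\kappa^{1/5}\log^5(3\kappa))$ calls give regret at most $\epsilon$.

*Proof:* The minimizer has norm at most $1/\lambda$. Interpolate each loss linearly on a grid in $[-1/\lambda,1/\lambda]$ that includes the endpoints and has mesh at most $\epsilon/4$. The interpolant has nondecreasing slopes in $[-1,1]$. Up to a constant, it is therefore a convex combination of the functions $|t-y|$ with $y$ in the grid.

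On the ball of radius $1/\lambda$, the objective is thus within $\epsilon/4$ of a constant plus twice a median regression objective. That objective has parameter $\lambda/2$ and a weighted sample with repeated inputs. Apply Theorem 6 to it with accuracy $\epsilon/4$. The output lies in the same ball, because $|\alpha_i|\le1/2$. In each call, the copies of an input merge into one observation by adding the products $\pi_iw_i$ and averaging the labels with these weights. ■

*Corollary 9 (Logistic Loss):* Let the losses be $\log(1+e^{\pm(f(x_i)-y_i)})$, with arbitrary signs and offsets $y_i$, and let $\lambda,\epsilon\le1$. Count a product of the kernel matrix with a vector as a call. Then regret $\epsilon$ is reached with $O(\lambda^{-1/4}\log^{5}(3\kappa))$ calls.

*Proof:* Corollary 8 gives regret $\epsilon_0=\lambda^{1/4}$ within this budget. By strong convexity, the distance to the minimizer is then at most $R=\sqrt2\lambda^{-3/8}$.

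On the span of the $k_{x_i}$, the objective is 2-smooth and satisfies $|\nabla^3J[u,u,v]|\le\|v\|\nabla^2J[u,u]$. For such a function, [4, Corollary 12] with $A=I$ reduces the error from $\epsilon_0$ to $\epsilon$ using

$$O\big(R^{2/3}\log(\epsilon_0/\epsilon)\log^3(2R^2(1+R)/\epsilon)\big)$$

linear systems with matrices $\nabla^2J+\beta I$, $\beta\ge0$, and the accompanying gradient evaluations. Each system is one call, as in Lemma 3. Finally, $R^{2/3}=O(\lambda^{-1/4})$. ■

## VII. Lower Bounds

A *full call* returns the predictive means, the predictive variances of the latent function at all data points, and the marginal likelihood. The variances become part of the records.

*Theorem 10:* There is an absolute constant $c_0>0$ such that the following hold for all $\tau\in(0,1)$, $\lambda>0$ and integers $T\ge1$. All instances have uniform weights, $k(x,x)\le1$ and $|y_i|\le1/\lambda$.

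(a) There is an instance with $O(T^2)$ points on which every symmetric reduction, randomized or not, has regret at least $c_0/(\lambda T^5)$ after $T$ full calls.

(b) For every deterministic reduction with $T$ ordinary calls, there is an instance with $O(T^3)$ points on which its regret is at least $c_0/(\lambda T^5)$.

(c) There is an instance with $O(T)$ points on which every symmetric reduction has regret at least $c_0/(\lambda T^3)$ after $T$ full calls, if each call uses the same precision at all points.

Together with Theorem 6, parts (a) and (b) show that the dimension-free complexity is $\tilde\Theta(\kappa^{1/5})$ in both classes.

Changing the signs of $y$ and $f$ exchanges $\tau$ and $1-\tau$, so we assume $\tau\ge1/2$. Put $S=T+1$. In each instance the labels are nonnegative, and every $f$ sums to zero outside a set $I$ of *source* points. Consequently

$$n(J(f)-J(0))=-\tau\sum_{i\in I}f(x_i)+\sum_i(f(x_i)-y_i)_++\tfrac{n\lambda}2\|f\|^2.\tag{10}$$

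### A. Symmetric Reductions

*Proof:* [Theorem 10(a)] Put $L=8S$, $n=2SL+1$ and $a=1/(32n\lambda S)$. Use the linear kernel on a space with orthonormal basis $e_{t,j}$, where $1\le t\le S+1$ and $1\le j\le L$. The vectors with a given $t$ form *layer* $t$, and $\bar e_t$ is their average.

The source is $x_0=\frac12e_{1,1}$, with label $a$. For $t\le S$, *stage* $t$ consists of the points

$$x_{t,j,\pm}=\tfrac12(\pm e_{t,j}-e_{t+1,j}+\bar e_{t+1}),$$

all with label $a/L$. The points of each stage sum to zero.

We claim that after $t$ calls the records are constant on each stage beyond $t$. This holds for $t=0$. Suppose that it holds for $t$, and consider call $t+1$.

A stage $s>t$ has constant $(w,z)$, so it contributes nothing to $\mathbf E[wzx]$. To $H=\lambda I+\mathbf E[wxx^\top]$ it contributes a multiple of the identity on layer $s$ and a multiple of the centring projection on layer $s+1$. Its cross terms cancel between the two signs.

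Hence $H$ is block diagonal. It has one block for the layers up to $t+1$, and one permutation-invariant block for each later layer. The mean $H^{-1}\mathbf E[wzx]$ vanishes on the stages beyond $t+1$, and the variance $\lambda x^\top H^{-1}x$ is constant on each of them. This proves the claim.

The output coefficients are therefore constant on stage $S$, so the estimate $\hat f$ has no component in layer $S+1$. Telescoping gives

$$\sum_{t=1}^S\hat f(x_{t,1,+})+\sum_{t=2}^S\frac1L\sum_{j}\hat f(x_{t,j,-})=\hat f(x_0).\tag{11}$$

The coefficients on the left lie in $[0,1]$ and sum to at most $2S$. The sum of positive parts in (10) is thus at least $(\hat f(x_0)-a/4)_+$. Hence $n(J(\hat f)-J(0))\ge-\tau a/4$.

Now take $f^\circ=2a\sum_te_{t,1}$. It equals $a$ at the source and is at most $a/L$ at every other point. So $n(J^*-J(0))\le-\tau a+4n\lambda Sa^2=-\tau a+a/8$. The regret is at least $a/(4n)=1/(128\lambda Sn^2)$, and $n=O(T^2)$. ■

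*Remark:* The same points show that the exponent in Corollary 9 is optimal for symmetric reductions. A kernel product with a vector determined by the records also advances by at most one layer, so (11) still holds.

Take $a=L\log n$ and $\lambda=1/(32nSa)$. Give the source the loss $\log(1+e^{a-f})$ and the other points the loss $\log(1+e^{f-2a/L})$. Then $nJ(f^\circ)\le2+a/8$, while (11) gives $nJ(\hat f)\ge a/2$. As $a\ge16$, the regret is at least $a/(4n)>\lambda$. Here $T$ is of order $(\lambda\log(1/\lambda))^{-1/4}$.

### B. Deterministic Reductions

*Proof:* [Theorem 10(b)] Put $L=24S$ and $m=S+1$. Take $m$ sources and $S$ disjoint blocks of $4Lm$ points, so that $n=m(4LS+1)$. Let $a=m/(136n\lambda S)$. The sources have label $a$, and the other points have label $5a/L$.

We build features, viewed as vectors in $\mathbb R^n$, while the reduction runs. Let $(w^t,z^t)$ be call $t$, and treat the output as a last query with $w^S=\mathbf 1$ and $z^S=\hat\alpha$. Let $g_0$ equal $1-1/L$ on the sources and zero elsewhere.

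On receiving query $t$, split block $t$ into two equal halves, so that $w^t$ on the light half never exceeds $w^t$ on the heavy half. On either half consider the polytope of $X\in[0,1]^{2Lm}$ such that $X-\mathbf 1/L$ is orthogonal to the restrictions of $\mathbf 1,w^1z^1,\dots,w^tz^t$. It contains $\mathbf 1/L$. A vertex has at most $t+1\le m$ fractional entries. Its entries sum to $2m$, so at least $m$ of them equal one.

Let $\xi_t$ and $\zeta_t$ be the resulting vectors $X-\mathbf 1/L$ on the light and heavy halves, extended by zero. Their squared Euclidean norms lie in $[m/2,2m]$. Therefore

$$\rho_t=\frac{\sum_iw^t_i\xi_t(i)^2}{\sum_iw^t_i\zeta_t(i)^2}\le4 .$$

Put $u_t=\xi_t-\zeta_t$ and $g_t=-\xi_t-\rho_t\zeta_t$. By the choice of $\rho_t$, we have $\sum_iw_i^tu_t(i)g_t(i)=0$. Define

$$\psi_t=g_{t-1}+u_t\quad(t\le S),\qquad\psi_{S+1}=g_S .$$

Answer call $t$ with the kernel matrix $\frac1{17}\sum_{s\le t}\psi_s\psi_s^\top$. The final kernel uses all $S+1$ features, and its diagonal is at most one.

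We check that the answers agree with the final kernel. Let $\alpha^t$ be the coefficient vector of answer $t$, as in Definition 1. It equals $w^tz^t$ on the blocks after $t$. On block $t$ it equals $w^tz^t$ minus a multiple of $w^tu_t$. So it is orthogonal to $g_t$ and to all later $\xi_s$ and $\zeta_s$, and hence to every $\psi_s$ with $s>t$. Adding these features leaves the values of $f_{\alpha^t}$ unchanged, so the answer remains correct.

Likewise $\hat\alpha$ is orthogonal to $\psi_{S+1}$. The estimate is therefore $\hat f=\sum_t\theta_t\psi_t$ with $\theta_{S+1}=0$. It equals $(1-1/L)\theta_1$ at the sources. It equals $(1-1/L)(\theta_t-\theta_{t+1})$ at $m$ or more light points of block $t$. Telescoping in (10) gives

$$n(J(\hat f)-J(0))\ge-5\tau mSa/L .$$

On the other hand, $f^\circ=a\sum_t\psi_t=ag_0-a\sum_t(1+\rho_t)\zeta_t$ nowhere exceeds the labels, and $\|f^\circ\|^2\le17(S+1)a^2$. By (10), $n$ times the regret is at least

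$$\tau ma\Big(1-\frac{1+5S}L\Big)-17n\lambda Sa^2\ge\frac{3ma}8-\frac{ma}8 .$$

The regret is thus at least $(m/n)^2/(544\lambda S)$, and $n/m=O(T^2)$. ■

### C. Constant Noise

*Proof:* [Theorem 10(c)] Use the linear kernel on $\mathbb R^{S+1}$, with $n=4S+1$ and $a=1/(32n\lambda S)$. The source is $\frac12e_1$, with label $a$. Stage $t\le S$ has the points $\pm\frac12(e_t-e_{t+1})$ with label $0$ and the points $\pm\frac12(e_t+e_{t+1})$ with label $2a$.

With constant $w$, the matrix $\lambda I+\mathbf E[wxx^\top]$ is diagonal. Opposite points always have equal variances. If the first $t$ means involve only $e_1,\dots,e_t$, then opposite points in the stages beyond $t$ have equal records and cancel in $\mathbf E[wzx]$. The next mean then involves only $e_1,\dots,e_{t+1}$. By induction, and the same cancellation in the output, $\hat f$ has no component along $e_{S+1}$.

The values of $\hat f$ at the points $\frac12(e_t-e_{t+1})$ therefore sum to its value at the source. By (10), $J(\hat f)\ge J(0)$. The function $2a\sum_te_t$ shows that $n(J^*-J(0))\le-a/2+a/8$. The regret is at least $a/(4n)=1/(128\lambda Sn^2)$, and $n=O(T)$. ■

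## VIII. Conclusions and Future Research

Kernel quantile estimation reduces to GP regression without any assumption on the noise. Up to logarithms, the best dimension-free regret after $T$ calls is $1/(\lambda T^5)$, both for deterministic reductions that use means and for symmetric reductions that also use variances. Input-dependent noise serves in [1] as a modelling device. Here it is also a computational resource, since symmetric reductions without it cannot beat $1/(\lambda T^3)$.

Our lower bounds do not cover reductions that break symmetry and also use randomness or predictive variances, such as those based on random subsamples. Whether these can improve on $\kappa^{1/5}$ remains open. We have also not optimized the logarithmic factors, analysed rounding errors or run experiments. A further question is how far the number of calls falls when the spectrum of the kernel decays quickly.
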